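# ReLancBiO: Recycled Lanczos-aided Bilevel Optimization with Spectrum-Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Krylov subspace methods adapt to the spectrum of a matrix, but their guarantees in bilevel optimization depend only on the condition number $\kappa$. The Lanczos-aided method LancBiO reaches $\|\nabla\varphi\|^2\le\epsilon$ in $O(\epsilon^{-1})$ iterations, and the best published bound for any method is $\tilde O(\kappa^{7/2}\epsilon^{-1})$. We determine how the complexity depends on the spectrum. Suppose that all but $r$ eigenvalues of each lower-level Hessian lie in a set $\Sigma$. Let $N(\Sigma)$ be the least degree of a polynomial that equals $1$ at the origin and has modulus at most $1/2$ on $\Sigma$. We give a recycled Lanczos method that knows neither $\Sigma$ nor $r$ and uses $O\big(N(\Sigma)\kappa^3(\epsilon^{-1}+r\epsilon^{-1/2}\log\kappa)\big)$ oracle calls. We also prove that the leading term is optimal among deterministic algorithms for every finite union of intervals $\Sigma$. Optimality holds up to an absolute constant under a mild condition, and up to $\log\kappa$ without it. For a ridge term plus a Hessian of bounded trace, the leading term falls to $\kappa^3\epsilon^{-1}$ in every dimension.

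## 1 Introduction

Hyper-parameter selection, data cleaning and meta-learning lead to the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\ \varphi(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$
When $g(x,\cdot)$ is strongly convex, the hyper-gradient is
$$\nabla\varphi(x)=\nabla_xf-\nabla^2_{xy}g\;v^*(x),\qquad v^*(x):=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{2}$$
with all derivatives taken at $(x,y^*(x))$. We call $x$ *$\epsilon$-stationary* if $\|\nabla\varphi(x)\|^2\le\epsilon$.

Yang, Gao and Yuan (2025) approximate $v^*$ by a restarted Lanczos process of dimension $m$. Their main theorem (Theorem 3.11) shows that the resulting method, LancBiO, needs $O(\epsilon^{-1})$ iterations. It requires a step size $O(m^{-4})$, a bounded $\nabla_xf$, and an initial lower-level error $O(m^{-3})$. The best published complexity bounds are $\tilde O(\kappa^{7/2}\epsilon^{-1})$ from above and $\Omega(\kappa^{5/2}\epsilon^{-1})$ from below (Chen, Ji and Zhang, 2026). These results do not quantify two benefits of subspace methods.

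**Approximation:** If a positive definite matrix has its spectrum in $\Sigma$, a Krylov method halves the residual within
$$N(\Sigma):=\min\Big\{\deg p:\ p(0)=1,\ \max_{t\in\Sigma}|p(t)|\le\tfrac12\Big\}\tag{3}$$
steps. This number is $O(\sqrt\kappa)$, and it is much smaller for clustered spectra.

**Amortization:** Outlying eigenvalues may slow down every individual solve. The Hessian changes slowly, however, so one may hope to pay for them only occasionally.

### 1.1 Contributions

We propose ReLancBiO, a modification of LancBiO, and prove that it realizes both benefits.

Firstly, we give a stopping rule for a recycled Lanczos process. Under this rule a sequence of linear systems costs $O(N(\Sigma))$ products per system. The outliers add a charge that does not grow with the number of systems sharing a matrix (Lemma 3.6).

Secondly, we prove the rate $O(L_\varphi/K)$ after $K$ iterations with step size $1/(25L_\varphi)$, where $L_\varphi$ is the smoothness constant of $\varphi$. Neither the step size nor the initialization depends on a subspace dimension, and $\nabla_xf$ may be unbounded. An iteration uses at most $21N(\Sigma)+o(1)$ Hessian-vector products on average (Theorem 3.7).

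Finally, we prove a lower bound for each $\Sigma$. It matches the leading term of the upper bound under a mild condition, and it is always within a factor $O(\log\kappa)$ (Theorem 3.10). With $\mu=1/\kappa$ and small $\epsilon$, we obtain the following.

| Spectrum, up to a fixed number of outliers | Best published upper bound | This paper |
|---|---|---|
| $[\mu,2\mu]$ | $\tilde O(\kappa^{7/2}/\epsilon)$ | $\Theta(\kappa^3/\epsilon)$ |
| $[\mu,2\mu]\cup[\frac14,\frac12]$ | $\tilde O(\kappa^{7/2}/\epsilon)$ | $\Theta(\kappa^3\log\kappa/\epsilon)$ |
| $[\mu,\frac12]$ | $\tilde O(\kappa^{7/2}/\epsilon)$ | $\Theta(\kappa^{7/2}/\epsilon)$ |
| a union of intervals $\Sigma$ that meets $[\frac32\mu,4\mu]$ | $\tilde O(\kappa^{7/2}/\epsilon)$ | $\Theta(N(\Sigma)\kappa^3/\epsilon)$ |

### 1.2 Related Work

**Complexity of bilevel optimization:** The non-asymptotic theory goes back to Ghadimi and Wang (2018). Warm starts were analyzed by Ji, Yang and Liang (2021) and by Arbel and Mairal (2022). Zhou et al. (2026) obtain $O(\kappa^5/K)$ for a single-loop method by running the error recursion before squaring it, as we also do.

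Our lower bound uses zero-chains and the resisting oracle (Carmon et al., 2020). From Chen, Ji and Zhang (2026), the closest work, it takes the nesting of a linear chain inside a nonconvex one. Their lower level is quadratic, and their exponent $5/2$ is tight for that subclass. Reading a hard function through one lower-level coordinate appears in Kwon, Kwon and Lyu (2024). We gain a further factor $\kappa$ from a multiscale hard function that can be placed in the lower level while barely moving the spectrum.

**Krylov subspace methods:** The effect of clusters and outliers on a single system is classical (Axelsson and Lindskog, 1986); see also Kelner et al. (2022). Recycling was developed by Parks et al. (2006), among others. Ehrhardt, Gazzola and Scott (2024) apply it to hyper-gradients and evaluate it numerically. Solving one system more accurately to help later ones is discussed by Morgan and Wilcox (2007). Our determinant argument resembles the elliptical potential lemma (Abbasi-Yadkori et al., 2011). The conversion of polynomial inapproximability into a tridiagonal hard matrix follows Montanaro and Shao (2023).

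## 2 Subspace-based Algorithms

Write $A_k=\nabla^2_{yy}g(x_k,y_k)$, $b_k=\nabla_yf(x_k,y_k)$, and $\mathcal K_j(A,b)=\operatorname{span}\{b,\dots,A^{j-1}b\}$, with $\mathcal K_0=\{0\}$. The parameters $\mu,\rho,\lambda,D,B$ are defined in Section 3.

### 2.1 Why recycling: the RLanczos subroutine

The subroutine keeps an operator $\bar A$, a subspace $\mathcal U$ on which the action of $\bar A$ is known, and an integer $m$. A call that takes longer than its recent predecessors is solved to higher accuracy.

**Algorithm 1: RLanczos$(b)$**

1. If the number of earlier calls is a multiple of $B$ (including zero), set $m=0$.
2. Run the Lanczos process on $(\bar A,b)$. For $j=0,1,\dots$ let $\mathcal U_j=\mathcal U+\mathcal K_j(\bar A,b)$ and $d_j=\operatorname{arg\,min}_{d\in\mathcal U_j}\|b-\bar Ad\|$. Pause at the first index $j^*$ with $\|b-\bar Ad_{j^*}\|\le\|b\|/4$.
3. If $j^*>m$ (a *record*), set $m=j^*$ and continue until $\|b-\bar Ad_j\|\le\|b\|/16$.
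4. For the final index $j$, set $\mathcal U=\mathcal U_j$ and return $d_j$.

A call with final index $j$ costs at most $j$ products with $\bar A$.

### 2.2 Why anchoring: the ReLancBiO framework

Stored products remain valid only while the matrix is fixed. We therefore take the Hessian at an anchor point $\bar z$, and we restart only when the iterates leave a ball around it. The iterations between two restarts form an *epoch*.

**Algorithm 2: ReLancBiO.** Given $(x_0,y_0,v_0)$, set $x_1=x_0$. For $k=1,\dots,K$:

1. If $k=1$ or $\|(x_k,y_{k-1})-\bar z\|>\mu/(8\rho)$, set $\bar z=(x_k,y_{k-1})$, $\bar A=\nabla^2_{yy}g(\bar z)$ and $\mathcal U=\{0\}$.
2. $y_k=y_{k-1}-\mathrm{RLanczos}(\nabla_yg(x_k,y_{k-1}))$.
3. $v_k=v_{k-1}+\mathrm{RLanczos}(b_k-A_kv_{k-1})$.
4. $h_k=\nabla_xf(x_k,y_k)-\nabla^2_{xy}g(x_k,y_k)v_k$.
5. $x_{k+1}=x_k-\min\{\lambda,D/\|h_k\|\}\,h_k$.

### 2.3 Relation to existing algorithms

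Restarts and residual minimization come from LancBiO. That method changes the matrix at every Lanczos step and discards its subspace every $m$ steps. Ours keeps both for a whole epoch. Reusing a Hessian is the idea behind chord and lazy Newton methods (Doikov et al., 2023). Updating $y$ and $v$ by inexact Newton steps with a shared Hessian appears in Dong et al. (2025).

## 3 Theoretical Analysis

We state the assumptions, bound the cost of the subspaces, and then establish convergence and optimality. The proofs are in the appendices. The first three assumptions are those of Yang, Gao and Yuan (2025). All constants are positive, and Lipschitz continuity refers to the pair $(x,y)$.

**Assumption 3.1.** $f\in C^2$. The maps $\nabla_xf,\nabla_yf$ have Lipschitz constants $L_{fx},L_{fy}$, and $\|\nabla_yf(x,y^*(x))\|\le C_{fy}$ for all $x$.

**Assumption 3.2.** $g\in C^2$. The maps $\nabla_xg,\nabla_yg,\nabla^2_{xy}g,\nabla^2_{yy}g$ have Lipschitz constants $L_{gx},L_{gy},L_{gxy},\rho$.

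**Assumption 3.3.** $\nabla^2_{yy}g\succeq\mu I$ everywhere.

**Assumption 3.4.** The set $\Sigma\subseteq[\mu,L_{gy}]$ is nonempty and compact. At each $(x,y)$, at most $r$ eigenvalues of $\nabla^2_{yy}g$, counted with multiplicity, lie outside $\Sigma$.

Assumption 3.4 always holds with $\Sigma=[\mu,L_{gy}]$ and $r=0$. The algorithm does not use $(\Sigma,r)$, so our bounds hold for all valid pairs at once. Put $N=N(\Sigma)$ and
$$\kappa=\frac{L_{gy}}\mu,\quad\chi=\frac{L_{gx}}\mu,\quad L_1=L_{fx}+\frac{L_{gxy}C_{fy}}\mu,\quad L_2=L_{fy}+\frac{\rho C_{fy}}\mu .$$

**Lemma 3.5** (Ghadimi and Wang, 2018; in this form, Yang, Gao and Yuan, 2025, Appendix E)**.** *Under Assumptions 3.1–3.3, $\nabla\varphi$ is Lipschitz with constant $L_\varphi=(1+\chi)(L_1+\chi L_2)$.*

The parameters of the algorithm are
$$\lambda=\frac1{25L_\varphi},\qquad D=\frac{\mu}{16\rho(1+\chi)},\qquad B=\lceil2\sqrt\kappa\,\rceil .$$
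We also put $G=D/\lambda$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.1 Subspace Properties in the Recycled Lanczos Process

**Lemma 3.6.** *Under Assumptions 3.2–3.4, each call RLanczos$(b)$ returns $d$ with $\|b-\bar Ad\|\le\|b\|/4$ and $\|d\|\le\|b\|/\mu$. If the first $n_c$ calls span $n_e$ epochs, then, whatever the right-hand sides, they use at most*
$$10N(n_c+B)+6\,n_e\,rNB^2\log_2(2\kappa)$$
*Hessian-vector products.*

No gap between $\Sigma$ and the outliers is required.

### 3.2 Convergence Analysis

Let $\Delta>0$ satisfy $\varphi(x_0)-\inf\varphi\le\Delta$. Define
$$Y_k=\frac{\|\nabla_yg(x_k,y_k)\|}{\mu},\qquad S_k=\|b_k-A_kv_k\|,\qquad E_k=4(L_1+\chi L_2)Y_k+\chi S_k .$$
We initialize so that
$$Y_0\le\frac\mu{16\rho},\qquad E_0^2\le8L_\varphi\Delta .\tag{4}$$
Nesterov's method for $y_0$, followed by MINRES for $v_0$, achieves (4). The one-time cost is $O(\sqrt\kappa)$ times a logarithm of the problem data.

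**Theorem 3.7.** *Under Assumptions 3.1–3.4 and (4), Algorithm 2 satisfies, for every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\min\big\{\|\nabla\varphi(x_k)\|^2,\ G\|\nabla\varphi(x_k)\|\big\}\le\frac{600L_\varphi\Delta}K.\tag{5}$$
*These iterations use $K$ evaluations each of $\nabla f$ and $\nabla_yg$, $K$ products with $\nabla^2_{xy}g$, and at most*
$$21NK+10NB+12\,rNB^2\log_2(2\kappa)\Big(1+\frac{\sqrt{\lambda\Delta K}}D\Big)\tag{6}$$
*Hessian-vector products.*

Thus, for $\epsilon\le G^2$, one of the first $\lceil600L_\varphi\Delta/\epsilon\rceil$ iterates is $\epsilon$-stationary.

Suppose also that $\|\nabla_xf\|\le C_{fx}$, as is assumed for LancBiO. Then $\|\nabla\varphi\|\le C_{fx}+\chi C_{fy}$, so (5) bounds the plain average of $\|\nabla\varphi(x_k)\|^2$ up to the factor $\max\{1,(C_{fx}+\chi C_{fy})/G\}$. This factor is $1$ when all constants other than $\mu$ equal $1$.

### 3.3 Optimality

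We now set all constants other than $\mu$ to $1$, so that $\kappa=1/\mu$. Call a compact set $\Sigma\subseteq[\mu,\frac12]$ *admissible* if it contains $\mu$ and is the closure of its interior. Finite unions of nondegenerate closed intervals starting at $\mu$ are examples.

Let $\mathcal F(\Sigma,r,\Delta)$ consist of the problems, in all dimensions, that satisfy Assumptions 3.1–3.4 together with $\varphi(0)-\inf\varphi\le\Delta$ and $\|\nabla_yg(0,0)\|\le1$.

An oracle call specifies a point $(x,y)$ and a direction $u\in\mathbb R^{d_x+d_y}$. It returns $f,g,\nabla f,\nabla g$ and $\nabla^2g\,u$ at that point. Let $\mathcal C_\epsilon(\Sigma,r,\Delta)$ be the least number of calls within which some deterministic algorithm queries an $\epsilon$-stationary $x$ on every problem in the class. An output counts as one more query.

The lower bound has two ingredients. The first is a long linear chain with its spectrum inside $\Sigma$.

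**Lemma 3.8.** *For admissible $\Sigma$ there is a symmetric tridiagonal $J\in\mathbb R^{n\times n}$ with eigenvalues in the interior of $\Sigma$ such that $|e_n^\top J^{-1}e_1|\ge\kappa/100$ and $n\gtrsim N/\log\kappa$. If $\Sigma$ meets $[\frac32\mu,4\mu]$, then $n\ge N/9$.*

The second is a nonconvex chain that splits into pieces of increasing scale.

**Lemma 3.9.** *Let $T=2^H$ with $H\ge1$, and let $R_k=2^{2k/3}$. There are $C^3$ functions $P_0(z,w),P_1(w),\dots,P_{H+1}(w)$ of $z,w\in\mathbb R^T$ with the following properties.*

- *(a) For $k\le H$ we have $P_k\ge0$ and $\|\nabla^qP_k\|\lesssim2^kR_k^{-q}$ for $q=0,1,2,3$. The same bound holds for $k=H+1$ and $q=1,2$, and $P_{H+1}\le0=P_{H+1}(0)$.*
- *(b) For all $k$, $\partial P_k/\partial w_i=0$ wherever $w_i=0$. For $i\ge2$, $\partial P_0/\partial z_i=0$ wherever $w_{i-1}=0$.*
- *(c) The function $\hat P(w)=P_0(w,w)+\sum_{k\ge1}P_k(w)$ satisfies $\|\nabla\hat P(w)\|\ge\frac12$ whenever $w_T=0$.*

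**Theorem 3.10 (main theorem).** *Let $\Sigma$ be admissible, $r\ge0$ and $\Delta>0$.*

*(i) For $\epsilon\le\min\{1,\Delta^2\}$, ReLancBiO attains*
$$\mathcal C_\epsilon(\Sigma,r,\Delta)\lesssim N(\Sigma)\,\kappa^3\Delta\Big(\frac1\epsilon+\frac{r\log\kappa}{\sqrt\epsilon}\Big).$$

*(ii) There is $\epsilon_0=\epsilon_0(\Sigma,\Delta)>0$ such that, for $\epsilon\le\epsilon_0$,*
$$\mathcal C_\epsilon(\Sigma,r,\Delta)\gtrsim\frac{N(\Sigma)\,\kappa^3\Delta}\epsilon\qquad\text{if }\ \Sigma\cap[\tfrac32\mu,4\mu]\ne\emptyset .$$
*For every other admissible $\Sigma$, this lower bound holds after division by $\log\kappa$.*

In particular, up to $\epsilon^{-1/2}/\log\kappa$ arbitrary outliers leave the order of the bounds unchanged.

**Remark 3.11.** We count oracle calls in exact arithmetic. The storage and arithmetic for $\mathcal U$ grow during an epoch. If $r=0$, one may empty $\mathcal U$ before each call and use plain MINRES, since the bound in Lemma 3.6 then does not involve $n_e$. We do not claim that the term in $r$ is optimal, and the lower bound does not cover randomized algorithms.

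## 4 Examples

Assume $\kappa\ge16$. The $\Theta$-statements are for sufficiently small $\epsilon$.

**Ridge plus bounded trace:** The polynomial $1-2t/(3\mu)$ shows that $N([\mu,2\mu])=1$. If $\operatorname{tr}(\nabla^2_{yy}g-\mu I)\le\tau$, then at most $\tau\kappa$ eigenvalues exceed $2\mu$. Hessians of ridge-regularized logistic regression with bounded features have this form. The cost is
$$O\big(\kappa^3\Delta\,\epsilon^{-1}+\tau\kappa^4\Delta\,\epsilon^{-1/2}\log\kappa\big)$$
in every dimension.

**Two clusters:** Let $\Sigma=[\mu,2\mu]\cup[\frac14,\frac12]$. The polynomial $(1-2t/(3\mu))(1-8t/3)^j$ with $j=\lceil\log_3(2\kappa)\rceil$ gives $N\lesssim\log\kappa$. Conversely, an extremal polynomial in (3) has derivative at most $e^{O(N)}$ on $[0,\frac12]$, by the inequalities of Chebyshev and Markov. It falls by at least $\frac12$ on $[0,\mu]$, so $N\gtrsim\log\kappa$. The complexity is $\Theta(\kappa^3\Delta\,\epsilon^{-1}\log\kappa)$.

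**No spectral information:** Chebyshev polynomials give $N([\mu,\frac12])\asymp N([\mu,1])\asymp\sqrt\kappa$. Theorems 3.7 and 3.10 then yield $\Theta(\kappa^{7/2}\Delta\,\epsilon^{-1})$ for the unrestricted class.

# Appendix

## A Proof of Lemma 3.6

**Step 1: a single call.** The vector $\bar Ad$ is an orthogonal projection of $b$, so $\mu\|d\|\le\|\bar Ad\|\le\|b\|$. The Chebyshev residual polynomial of degree $B$ is bounded on $[\mu,L_{gy}]$ by $2e^{-2B/\sqrt\kappa}<1/16$. Hence every call stops within $B$ steps.

**Step 2: the polynomial.** Let $p(t)=\prod_{i=1}^N(1-u_it)$, with $u_i\in\mathbb C$, attain (3). Replace each $u_i$ by its projection onto the segment $[1/L_{gy},1/\mu]$. For $t\in[\mu,L_{gy}]$ this does not increase $|1-u_it|=t\,|1/t-u_i|$. We may therefore assume that $p$ is real and that $|p|\le\kappa^N$ on $[\mu,L_{gy}]$.

**Step 3: few long records.** Call a record *long* if $j^*>5N$. Fix an epoch. Let $\mathcal V$ be the span of the eigenvectors of $\bar A$ whose eigenvalues lie outside $\Sigma$, so $\dim\mathcal V\le r$. On $\mathcal V$ define the quadratic form
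$$Q(u)=\operatorname{dist}(u,\bar A\mathcal U)^2+\gamma\|u\|^2,\qquad\gamma=\kappa^{-10N}/1024 .$$
Its eigenvalues lie in $[\gamma,1+\gamma]$, and it can only decrease as $\mathcal U$ grows.

Consider a long record, scaled so that $\|b\|=1$, with final index $j>5N$. Let $e=p(\bar A)^5b$, and let $u$ be the orthogonal projection of $e$ onto $\mathcal V$. Then
$$b-e\in\bar A\,\mathcal K_{5N}(\bar A,b),\qquad\|e-u\|\le\tfrac1{32},\qquad\|u\|\le\kappa^{5N}.$$
The residual exceeds $1/4$ at index $5N$ and is at most $1/16$ at index $j$. Therefore
$$\operatorname{dist}(u,\bar A\mathcal U)\ge\operatorname{dist}(u,\bar A\mathcal U_{5N})\ge\tfrac14-\tfrac1{32}=\tfrac7{32},\qquad\operatorname{dist}(u,\bar A\mathcal U_j)\le\tfrac1{16}+\tfrac1{32}=\tfrac3{32}.$$
It follows that $u\ne0$ and $Q_{\rm new}(u)\le\frac{10}{49}Q_{\rm old}(u)$.

All generalized eigenvalues of $(Q_{\rm new},Q_{\rm old})$ are at most $1$, and the smallest is below $1/4$. So $\det Q$ falls by a factor of at least $4$. Since $(1+1/\gamma)^r\le(2\kappa)^{12Nr}$, an epoch contains at most $6rN\log_2(2\kappa)$ long records.

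**Step 4: counting.** The resets of $m$ divide the calls into at most $n_c/B+1$ blocks of at most $B$ calls each. A block containing a long record costs at most $B^2$.

In any other block, $m\le5N$ throughout. Each record increases $m$, so the block has at most $5N$ records, each costing at most $B$. Each of its other calls costs at most $5N$. Such a block costs at most $10NB$. Summing over the blocks proves the lemma. ∎

## B Proof of Theorem 3.7

Let $s_k=\|x_{k+1}-x_k\|\le D$, with $s_0=0$.

**Step 1: tracking $y^*$.** We show by induction that $Y_k\le\mu/(16\rho)$. Let $c=\nabla_yg(x_k,y_{k-1})$ and $d=y_{k-1}-y_k$. Lemma 3.6 and $\|\nabla^2_{xy}g\|\le L_{gx}$ give
$$\|d\|\le\|c\|/\mu\le Y_{k-1}+\chi s_{k-1}\le\mu/(8\rho).\tag{7}$$
By the restart rule, every Hessian $\nabla^2_{yy}g$ on the segment from $(x_k,y_{k-1})$ to $(x_k,y_k)$ is within $\mu/4$ of $\bar A$. Hence
$$\|\nabla_yg(x_k,y_k)\|\le\|c-\bar Ad\|+\mu\|d\|/4\le\|c\|/2 .$$
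This closes the induction and gives
$$Y_k\le\tfrac12(Y_{k-1}+\chi s_{k-1}).\tag{8}$$

**Step 2: tracking $v^*$.** Since $\|A_k-\bar A\|\le\mu/4$, the same argument gives $S_k\le\frac12\|b_k-A_kv_{k-1}\|$. By (7),
$$t_k:=\|(x_k,y_k)-(x_{k-1},y_{k-1})\|\le Y_{k-1}+(1+\chi)s_{k-1}\le\mu/(8\rho).$$
Strong convexity gives $\|y_i-y^*(x_i)\|\le Y_i$ for all $i$, so $\mu\|v_{k-1}\|\le C_{fy}+L_{fy}Y_{k-1}+S_{k-1}$. Consequently,
$$S_k\le\tfrac12\big[S_{k-1}+(L_{fy}+\rho\|v_{k-1}\|)t_k\big]\le\tfrac9{16}S_{k-1}+L_2\big(Y_{k-1}+(1+\chi)s_{k-1}\big).\tag{9}$$

**Step 3: the hyper-gradient error.** Let stars denote values at $(x_k,y^*(x_k))$, and note that $\|v^*\|\le C_{fy}/\mu$. The identity
$$A_k(v_k-v^*)=(A_kv_k-b_k)+(b_k-b^*)+(A^*-A_k)v^*$$
gives $\mu\|v_k-v^*\|\le S_k+L_2Y_k$. By (2),
$$\|h_k-\nabla\varphi(x_k)\|\le L_1Y_k+L_{gx}\|v_k-v^*\|\le E_k.\tag{10}$$
Combining (8) and (9) gives $E_k\le\frac34E_{k-1}+3L_\varphi s_{k-1}$. By convexity of the square, $E_k^2\le\frac34E_{k-1}^2+36L_\varphi^2s_{k-1}^2$. Summing over $1\le k\le K$ and using (4),
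$$\sum E_k^2\le24L_\varphi\Delta+144L_\varphi^2\sum s_k^2.\tag{11}$$

**Step 4: descent.** Lemma 3.5 and (10) give
$$\varphi(x_{k+1})\le\varphi(x_k)-s_k\|h_k\|+E_ks_k+\tfrac12L_\varphi s_k^2 .$$
Insert $E_ks_k\le E_k^2/(24L_\varphi)+6L_\varphi s_k^2$, sum, and apply (11). Since $s_k\le\lambda\|h_k\|$,
$$\sum s_k\|h_k\|\le2\Delta+\tfrac{25}2L_\varphi\sum s_k^2\le2\Delta+\tfrac12\sum s_k\|h_k\| .$$
Thus
$$\sum s_k\|h_k\|\le4\Delta,\qquad\sum s_k^2\le4\lambda\Delta,\qquad\sum E_k^2\le48L_\varphi\Delta.\tag{12}$$
Let $\omega(t)=\min\{t^2,Gt\}$. Then $s_k\|h_k\|=\lambda\,\omega(\|h_k\|)$, and $\omega(a+b)\le4\omega(a)+4b^2$ for $a,b\ge0$. By (10) and (12),
$$\sum\omega(\|\nabla\varphi(x_k)\|)\le(400+192)L_\varphi\Delta,$$
which proves (5).

**Step 5: the number of epochs.** From (8), $\sum_{k=0}^KY_k\le2Y_0+\chi\sum s_k$. By (7), the polygonal path through the points $(x_k,y_{k-1})$ then has length at most $2Y_0+2(1+\chi)\sum s_k$. Each completed epoch uses more than $\mu/(8\rho)$ of this length. By (12), $\sum s_k\le2\sqrt{\lambda\Delta K}$. Hence
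$$n_e\le2+2\sqrt{\lambda\Delta K}/D .$$
Apply Lemma 3.6 with $n_c=2K$, and add the $K$ products $A_kv_{k-1}$. This gives (6). ∎

## C Proof of Lemma 3.8

Divide $\Sigma$ by $\mu$, so that $1\in\Sigma\subseteq[1,\kappa]$. The target becomes $|e_n^\top J^{-1}e_1|\ge1/100$.

Let $\mathcal E_j$ be the error of best uniform approximation of $1/t$ on $\Sigma$ by polynomials of degree at most $j$, with $\mathcal E_{-1}=1$. These errors are positive and tend to zero. Let $n\ge1$ be the least integer with $\mathcal E_{n-1}\le1/100$. By Chebyshev's alternation theorem, the error of the best approximant of degree at most $j$ takes the values $\pm\mathcal E_j$, with alternating signs, at $j+2$ points of $\Sigma$.

**Step 1: the matrix.** Take alternation points $t_1<\dots<t_n$ for degree $n-2$. If $n=1$, take $t_1=1$. Let $\nu_i$ be proportional to $1/\prod_{j\ne i}(t_i-t_j)$, with $\sum|\nu_i|=1$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $n-2$. Hence
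$$\Big|\sum_i\nu_i/t_i\Big|=\mathcal E_{n-2}>1/100 .$$
Move the $t_i$ slightly into the interior of $\Sigma$ and recompute the $\nu_i$. By continuity, the left side still exceeds $1/100$.

Run the Lanczos process on $A=\operatorname{diag}(t_i)$ from $q_1=(\sqrt{|\nu_i|})_i$. The $t_i$ are distinct and $q_1$ has no zero entry. We therefore obtain an orthonormal basis $q_1,\dots,q_n$ in which $A$ is a tridiagonal matrix $J$.

The unit vector $(\operatorname{sign}(\nu_i)\sqrt{|\nu_i|})_i$ is orthogonal to $\mathcal K_{n-1}(A,q_1)$, so it equals $\pm q_n$. Thus $|e_n^\top J^{-1}e_1|=|\sum\nu_i/t_i|>1/100$.

**Step 2: comparing $n$ with $N$.** Let $q$ be the best approximant of degree at most $n-1$, and let $p(t)=1-tq(t)$. On $\Sigma$ we have $|q|\le1.01$ and $|p(t)|\le t/100$. By alternation, $p$ has $n$ roots in $(1,\kappa)$. So
$$p(t)=\prod_{i=1}^n(1-u_it),\qquad1>u_1\ge\dots\ge u_n>0,\qquad q(0)=\sum_iu_i .$$
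If $q(0)\ge1.1$, then $(q/q(0))^9$ is feasible in (3), because $(1.01/1.1)^9<1/2$. In this case $N\le9n$.

Now suppose $q(0)<1.1$. If $u_1\le0.9$, then $1-u_i\ge10^{-u_i/0.9}$ for all $i$, by concavity of $\log(1-u)$. This would give $p(1)\ge10^{-11/9}>1/100$, which is false. Hence $u_1>0.9$ and $\sum_{i\ge2}u_i<0.2$.

It follows that $\tilde p(t)=\prod_{i\ge2}(1-u_it)$ satisfies $1-t/5\le\tilde p(t)\le1$ on $[0,5]$. For $t\in[\frac32,4]$,
$$|p(t)|\ge(0.9t-1)(1-t/5)\ge0.245>t/100 .$$
So this case occurs only if $\Sigma$ misses $[\frac32,4]$.

On $\Sigma\cap(4,\kappa]$ we have $|\tilde p(t)|\le(t/100)/(0.9t-1)\le\frac12$. With $j=\lceil\log_2(2\kappa)\rceil$, the polynomial $(1-t)\tilde p(t)^j$ has modulus at most $\frac12$ both there and on $[1,\frac32]$. Thus $N\le jn$. ∎

## D Proof of Lemma 3.9

**Step 1: construction.** We use a binary tree with smooth branching weights. Fix a smooth nondecreasing function $\theta$ with
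$$\theta=0\text{ on }(-\infty,0],\qquad\theta=4\text{ on }[4,\infty),\qquad\theta'\ge1\text{ on }[\tfrac1{16},3].$$
The nodes are the dyadic intervals $I\subseteq\{1,\dots,T\}$, and $I$ has height $k$ if $|I|=2^k$. Write $w_I^-=(\max\{-w_l,0\})_{l\in I}$, and write $w^-$ when $I$ is the root.

For a node $I$ of height $k\ge1$, let $I'$ and $I''$ be its left and right halves. Put $i=\max I'$ and $j=\max I$, and define
$$a_I=\tfrac14\,\theta\Big(\frac{4w_i}{R_k}-1\Big),$$
$$\ell_I=R_k\Big[\theta\Big(\frac{w_i}{R_k}\Big)+\theta\Big(\frac{w_j}{R_k}\Big)\Big]+2^{k/4}R_k\Big[4-\theta\Big(\frac{\|w_I^-\|_4^4}{R_k^4}\Big)\Big].$$
Both functions are $C^3$ and nondecreasing in every coordinate. They satisfy $0\le a_I\le1$ and $0\le\ell_I\le12\cdot2^{11k/12}$.

Set $\bar V_0=4$ and $\bar V_k=2\bar V_{k-1}+12\cdot2^{11k/12}$. Then $\bar V_k\lesssim2^k$, because $\sum_k2^{-k/12}$ converges. Define weights by
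$$\pi_{\rm root}=1,\qquad\pi_{I'}=(1-a_I)\pi_I,\qquad\pi_{I''}=a_I\pi_I .$$
Finally, let
$$P_0=\sum_{l=1}^T\pi_{\{l\}}\,\theta(z_l+2),\qquad P_k=\sum_{|I|=2^k}\pi_I\,(\ell_I+\bar V_{k-1}a_I)\quad(1\le k\le H),$$
$$P_{H+1}=T^{1/4}\big[R_H-(R_H^4+\|w^-\|_4^4)^{1/4}\big].$$

**Step 2: proof of (a).** The sign conditions are immediate. By polarization, it suffices to bound derivatives along unit-speed lines. A superscript $(q)$ denotes such a derivative of order $q$.

Hölder's inequality and $\|\cdot\|_4\le\|\cdot\|_2$ give
$$\big|(\|w_I^-\|_4^4)^{(q)}\big|\le24\,\|w_I^-\|_4^{4-q}\qquad(q=1,2,3).\tag{13}$$
The derivatives of $\theta$ vanish beyond $4$. The chain rule therefore gives, at height $k$,
$$|a_I^{(q)}|\lesssim R_k^{-q},\qquad|(\ell_I+\bar V_{k-1}a_I)^{(q)}|\lesssim2^kR_k^{-q}.$$
Let $W_{k,q}=\sum_{|I|=2^k}|\pi_I^{(q)}|$. Then $W_{k,0}=1$, and $W_{H,q}=0$ for $q\ge1$. By Leibniz's rule,
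$$W_{k-1,q}-W_{k,q}\lesssim\sum_{l=1}^qR_k^{-l}\,W_{k,q-l}.$$
Induction on $q$ and summation of a geometric series give $W_{k,q}\lesssim R_k^{-q}$. A second use of Leibniz's rule proves (a) for $k\le H$.

By (13), $\|\nabla P_{H+1}\|\lesssim T^{1/4}\le T^{1/3}$ and $\|\nabla^2P_{H+1}\|\lesssim T^{1/4}/R_H\le T^{-1/3}$. These are the remaining bounds.

**Step 3: proof of (b).** The coordinate $w_i$ enters only through $\theta(w_i/R_k)$, $\theta(4w_i/R_k-1)$ and $\max\{-w_i,0\}^4$. Each of these has derivative zero at $w_i=0$.

For the second claim, let $I$ be the smallest node containing both $i-1$ and $i$. Then $i-1=\max I'$ and $i\in I''$. So $\pi_{\{i\}}$ contains the factor $a_I$, which vanishes when $w_{i-1}=0$.

**Step 4: proof of (c).** Set $z=w$. Define $V_{\{l\}}=\theta(w_l+2)$ and, at height $k\ge1$,
$$V_I=\ell_I+(1-a_I)V_{I'}+a_I(\bar V_{k-1}+V_{I''}).$$
By induction, $0\le V_I\le\bar V_k$. Unrolling the recursion gives $\hat P=V_{\rm root}+P_{H+1}$. In the expression
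$$\nabla V_I=\nabla\ell_I+(1-a_I)\nabla V_{I'}+a_I\nabla V_{I''}+(\bar V_{k-1}+V_{I''}-V_{I'})\nabla a_I,$$
every term is entrywise nonnegative, again by induction. So is $\nabla P_{H+1}$. Hence, entrywise,
$$\nabla\hat P\ge\nabla P_{H+1}\ge0,\qquad\nabla\hat P\ge\pi_I\nabla V_I\ge0,\qquad\nabla V_I\ge\nabla\ell_I\ge0.\tag{14}$$
We also use the inequality $\|u\|_6^3\ge d^{-1/4}\|u\|_4^3$ for $u\in\mathbb R^d$.

Suppose that $w_T=0$ and $\|\nabla\hat P(w)\|<\frac12$. Call a node $I$ of height $k$ *active* if
$$\pi_I=1,\qquad\|w_I^-\|_4\le R_k,\qquad w_{\max I}\le R_k .$$

*The root is active.* Otherwise $\|w^-\|_4>R_H$, and then
$$\|\nabla P_{H+1}\|=\frac{T^{1/4}\|w^-\|_6^3}{(R_H^4+\|w^-\|_4^4)^{3/4}}\ge2^{-3/4}>\tfrac12 ,$$
which contradicts (14).

*An active node $I$ of height $k\ge1$ has an active child.* If $\|w_I^-\|_4\ge R_k/2$, then $\|w_I^-\|_4^4/R_k^4\in[\frac1{16},1]$. This would give
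$$\|\nabla\ell_I\|\ge4\cdot2^{k/4}\,\|w_I^-\|_6^3/R_k^3\ge\tfrac12 ,$$
which contradicts (14). So $\|w_I^-\|_4<R_k/2\le R_{k-1}$.

Similarly, neither $w_i$ nor $w_j$ lies in $[R_k/16,3R_k]$, since the corresponding partial derivative of $\ell_I$ would be at least $1$. As $w_j\le R_k$, we get $w_j<R_k/16\le R_{k-1}$. If $w_i<R_k/16$, then $a_I=0$ and $I'$ is active. If $w_i>3R_k$, then $a_I=1$ and $I''$ is active.

Hence some leaf $\{l\}$ is active, and so $|w_l|\le1$. Then (14) gives $\partial_l\hat P\ge\theta'(w_l+2)\ge1$, a contradiction. ∎

## E Proof of the Main Theorem

### E.1 The upper bound

Here $L_\varphi=(1+\kappa)^3$, $D^{-1}=16\kappa(1+\kappa)$ and $G\ge1$. Take $x_0=0$ and $K=\lceil600L_\varphi\Delta/\epsilon\rceil$ in Theorem 3.7. Since $\Delta/\epsilon\ge\Delta/\sqrt\epsilon\ge1$, we have
$$K\lesssim\kappa^3\Delta/\epsilon,\qquad B^2\lesssim\kappa,\qquad1+\sqrt{\lambda\Delta K}/D\lesssim\kappa^2\Delta/\sqrt\epsilon .$$
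Substituting into (6) gives the stated bound. The initialization (4) costs $O(\sqrt\kappa\log(\kappa/\epsilon))$ calls. This is absorbed because $\Delta/\epsilon\ge\epsilon^{-1/2}$. ∎

### E.2 The lower bound

The classes grow with $r$, so we may take $r=0$. The plan is to place the fine scales of Lemma 3.9 in $g$ and the coarse scales in $f$, and to delay each link by the chain of Lemma 3.8. The symbol $O_*$ hides constants that depend on $\Sigma$ and $\Delta$, but not on $\epsilon$, $T$ or the point.

**Step 1: the instance.** Take $J$ and $n$ from Lemma 3.8. Put $\zeta=e_n^\top J^{-1}e_1$ and $\Gamma=\kappa/1000$. Choose $t_0\in(\mu,2\mu)$ in the interior of $\Sigma$.

The variables are $x\in\mathbb R^T$ and $y=(s,z,y^1,\dots,y^T)$, where $s\in\mathbb R$, $z\in\mathbb R^T$ and $y^i\in\mathbb R^n$. Write $w_i=y^i_n$, and regard each $P_k$ as a function of $y$. Define the symmetric matrix $M$ and the matrix $C$ by
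$$\tfrac12y^\top My-y^\top Cx=\frac{t_0}2s^2+\sum_{i=1}^T\Big[\frac{t_0}2z_i^2-t_0\Gamma x_iz_i+\frac12(y^i)^\top Jy^i-\frac\Gamma\zeta\,x_iy^i_1\Big].$$
Then $\|C\|\le\frac14$. The eigenvalues of $M$ form a finite subset of the interior of $\Sigma$ that does not depend on $T$. The vector $M^{-1}Cx$ has $s=0$ and $z=w=\Gamma x$.

For an integer $0\le k_0<H$, let
$$\Psi(y)=\sum_{k\le k_0}R_k\sin(s/R_k)\,P_k,\qquad F(y)=\sum_{k=k_0+1}^{H+1}P_k .$$
By Lemma 3.9(a) and Leibniz's rule, $\|\nabla^q\Psi\|\lesssim\sum_{k\le k_0}2^kR_k^{1-q}$ for $q\le3$. For $q=3$ this sum is at most $\sum_k2^{-k/3}$. So there is an absolute constant $c>0$ with $c\|\nabla^3\Psi\|\le1$. Likewise, for an absolute constant $c_1$,
$$F\le c_1T,\qquad F(0)\ge0,\qquad\|\nabla F\|\lesssim T^{1/3},\qquad\|\nabla^2F\|\lesssim2^{-k_0/3}.$$

Put $\Lambda=c/(2t_0)\asymp\kappa$. Fix $k_0$, depending only on $\kappa$, so that $\Lambda\|\nabla^2F\|\le1$. Then $\nabla\Psi$ and $\nabla^2\Psi$ are $O_*(1)$.

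Set $\sigma=4\sqrt\epsilon/(\Lambda\Gamma)$. Let $T=2^H$ be the largest power of two with $c_1\Lambda\sigma^2T\le\Delta/2$. For small $\epsilon$ we have $H>k_0$ and
$$T\asymp\Lambda\Gamma^2\Delta/\epsilon\asymp\kappa^3\Delta/\epsilon,\qquad\sigma T^{1/3}=O_*(\sigma^{1/3}).\tag{15}$$
The instance is
$$g(x,y)=\tfrac12y^\top My-y^\top Cx+c\sigma^3\Psi(y/\sigma),\qquad f(x,y)=\tfrac12s-\Lambda\sigma^2F(y/\sigma).$$

**Step 2: membership in the class.** Let $e_s$ be the unit vector of the coordinate $s$. The following hold for small $\epsilon$.

- We have $\nabla^2_{yy}g=M+c\sigma\nabla^2\Psi(y/\sigma)=M+O_*(\sigma)$. By Weyl's inequality, its spectrum lies in $\Sigma$ at every point. It is $1$-Lipschitz by the choice of $c$.
- The mixed derivative $\nabla^2_{xy}g=-C^\top$ is constant. The maps $\nabla_xg$ and $\nabla_yg$ have Lipschitz constants at most $\frac14$ and $\frac34$. Also $\|\nabla_yg(0,0)\|=O_*(\sigma^2)\le1$.
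- We have $\nabla_xf=0$. The gradient $\nabla_yf=\frac12e_s-\Lambda\sigma\nabla F(y/\sigma)$ is $1$-Lipschitz, and its norm is at most $1$ by (15).

It remains to bound the initial gap. Put $\xi=M^{-1}Cx/\sigma$ and $\xi^*=y^*(x)/\sigma$. Lower-level optimality reads
$$\xi^*=\xi-c\sigma M^{-1}\nabla\Psi(\xi^*)=\xi+O_*(\sigma).\tag{16}$$
In particular, the $s$-coordinate of $y^*(x)$ is $O_*(\sigma^2)$. Hence $\varphi(x)\ge-\Delta/2-O_*(\sigma^2)$ for all $x$.

At $x=0$ we have $\xi=0$, so $F(\xi^*)\ge-O_*(\sigma T^{1/3})$ and $\varphi(0)\le O_*(\sigma^2)$. Thus $(f,g)\in\mathcal F(\Sigma,0,\Delta)$ for small $\epsilon$.

**Step 3: the hyper-gradient.** Let $A=M+c\sigma\nabla^2\Psi(\xi^*)$. By (2),
$$\nabla\varphi(x)=C^\top A^{-1}\big(\tfrac12e_s-\Lambda\sigma\nabla F(\xi^*)\big).$$
By (16) and the Neumann series,
$$A^{-1}=M^{-1}-c\sigma M^{-1}\nabla^2\Psi(\xi)M^{-1}+O_*(\sigma^2),\qquad\nabla F(\xi^*)=\nabla F(\xi)+O_*(\sigma).$$
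We have $M^{-1}e_s=e_s/t_0$ and $C^\top e_s=0$. The $s$-coordinate of $\xi$ is zero, and $\partial_s\Psi=\sum_{k\le k_0}\cos(s/R_k)P_k$. So $\nabla^2\Psi(\xi)e_s=\sum_{k\le k_0}\nabla P_k(\xi)$. Therefore
$$\nabla\varphi(x)=-\Lambda\sigma\,C^\top M^{-1}\sum_{k=0}^{H+1}\nabla P_k(\xi)+O_*(\sigma^2T^{1/3})=-\Lambda\Gamma\sigma\,\nabla\hat P(\Gamma x/\sigma)+O_*(\sigma^{4/3}).$$
The last equality follows by differentiating $\sum_kP_k(M^{-1}Cx/\sigma)=\hat P(\Gamma x/\sigma)$ and using (15). By Lemma 3.9(c), for small $\epsilon$,
$$x_T=0\quad\Longrightarrow\quad\|\nabla\varphi(x)\|\ge2\sqrt\epsilon-O_*(\epsilon^{2/3})>\sqrt\epsilon.\tag{17}$$

**Step 4: the zero-chain property.** Order the coordinates as
$$s;\quad z_1,x_1,y^1_1,\dots,y^1_n;\quad z_2,x_2,y^2_1,\dots,y^2_n;\quad\dots$$
We claim that if a point is supported on the first $i$ coordinates, then $\nabla f$ and $\nabla g$ at that point are supported on the first $i+1$.

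Consider a coordinate in position at least $i+2$. Both it and its predecessor vanish. The quadratic part contributes nothing to this partial derivative, because it couples only consecutive coordinates. The nonlinear terms contribute nothing either:

- For $w_l$, and for $z_l$ with $l\ge2$, this is Lemma 3.9(b).
- For $z_1$ the predecessor is $s$. The factor $\sin(s/R_0)$ in $\Psi$ vanishes, and $F$ does not depend on $z$.
- They do not involve any other coordinate after $s$.

This proves the claim. If a direction $u$ is also supported on the first $i$ coordinates, then differentiating along $u$ shows that $\nabla^2g\,u$ is supported on the first $i+1$.

**Step 5: the resisting oracle.** For matrices $U,V$ with orthonormal columns and sufficiently many rows, let
$$\tilde f(x,y)=f(U^\top x,V^\top y),\qquad\tilde g(x,y)=g(U^\top x,V^\top y)+\tfrac\mu2\big(\|y\|^2-\|V^\top y\|^2\big).$$
The only new Hessian eigenvalue is $\mu\in\Sigma$, and the hyper-objective is $\varphi(U^\top x)$. So this problem also belongs to $\mathcal F(\Sigma,0,\Delta)$.

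Fix a deterministic algorithm, and order the columns of $U$ and $V$ jointly as in Step 4. Once the $i$-th query is made, choose the $i$-th column as follows. It is a unit vector orthogonal to the earlier columns of the same matrix and to the corresponding parts of the first $i$ points and directions.

In the reduced coordinates, the $i$-th query is then supported on the first $i-1$ positions. By Step 4, its answer depends only on the first $i$ columns. Hence all answers are consistent with the final $U$ and $V$.

The coordinate $x_T$ has position $(T-1)(n+2)+3$. By (17), none of the first $(T-1)(n+2)$ queries is $\epsilon$-stationary. Together with (15), this gives
$$\mathcal C_\epsilon(\Sigma,0,\Delta)\gtrsim n\,\kappa^3\Delta/\epsilon .$$
The two lower bounds on $n$ in Lemma 3.8 complete the proof. ∎
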